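# The Exact Order of Dimension Reduction from $l_\alpha$ to $l_p$: Arbitrary Maps for $p<\alpha<1$ and Linear Maps for $p<\alpha<2$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fractional lower order moments allow an $l_\alpha$ distance to be read from the $l_p$ distance between two stable projections. We determine how many coordinates any such representation needs for a worst-case set of $n$ points, at any fixed distortion greater than one. The map may depend on the set. For arbitrary maps and $0<p<\alpha<1$, the answer is $\Theta(n^{p(1-\alpha)/(\alpha(1-p))})$. For linear maps and $0<p<\alpha<2$, it is $\Theta(n^{p/\alpha})$. In both cases the upper and lower bounds agree up to constants that depend only on $\alpha$, $p$ and the distortion.

**Index Terms**— Dimension Reduction, $\alpha$-Stable Random Variables, Fractional Lower Order Moments, Quasi-Norms

## 1. INTRODUCTION

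Any $n$ points of a Euclidean space can be projected to $O(\log n)$ dimensions with little change in their distances [1]. For the $l_\alpha$ distance, Indyk [2] replaced Gaussian projections by $\alpha$-stable ones. Otero and Arce [3], following Chartrand and Staneva [4], proposed to measure the projected data in $l_p$ with $p<\alpha$. They formulated a restricted isometry property from $l_\alpha$ to $l_p$ for $1\le\alpha\le2$ and left the range $0<\alpha<1$ open. Krishnan [5] later studied i.i.d. stable matrices in that range.

We use the formulation of [3], but not its main theorem. For $\alpha<2$, the largest entry of an i.i.d. stable $M\times N$ matrix has order $(MN)^{1/\alpha}$. A single column therefore violates the stated inequality unless $M$ is at least of order $N^{p/(\alpha-p)}$. For $k$-sparse vectors this difficulty can be avoided. Friedland and Guédon [6], building on [7], gave modified matrices with constant distortion and $O(k\log(eN/k))$ rows when $p<\alpha<2$ and $p\le1$.

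Less is known for a general set of $n$ points. Stable variables embed $l_\alpha$ in $L_p$, so a theorem of Schechtman [8] gives dimension $O(n)$. Subspace embeddings give linear or nearly linear dimension with a linear map (see [9, 10]). These are the best general upper bounds we know of for the two problems treated here. Bartal and Gottlieb [11] obtain logarithmic dimension for $1\le p\le\alpha\le2$, but only for a bounded range of distances.

The known lower bounds mostly concern $p=\alpha$. For $1\le\alpha<2$, linear maps then need dimension of order $n$ [12, 13]. For $p<\alpha$, the argument of [13] gives the exponent $p(2-\alpha)/(\alpha(2-p))$. Nonlinear maps need polynomial dimension when $p=\alpha=1$ [14], while dimension $n^{o(1)}$ suffices when $1<p=\alpha<\infty$ [15].

This paper finds the exact order of the dimension for arbitrary maps in the range $0<p<\alpha<1$ left open in [3]. It is $n^\gamma$, where

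$$\gamma=\frac{p(1-\alpha)}{\alpha(1-p)}.$$

We also show that the exact order for linear maps is $n^{p/\alpha}$ for all $0<p<\alpha<2$. Since $\gamma<p/\alpha<1$, both bounds are sublinear, and for $\alpha<1$ nonlinearity saves a further power of $n$.

## 2. $\alpha$-STABLE PROJECTIONS OF FINITE SETS

Let $X\subset\mathbb R^N$ have $n\ge2$ points and let $0<\delta<1$. We seek $f:X\to\mathbb R^M$ such that

$$(1-\delta)\|x-y\|_\alpha^p\le\|f(x)-f(y)\|_p^p\le(1+\delta)\|x-y\|_\alpha^p\qquad(x,y\in X).\tag{1}$$

Let $M(n)$ be the least $M$ that suffices for every $N$ and every such $X$. Let $M_{\rm lin}(n)$ be the same quantity for linear $f$. After rescaling $f$, (1) becomes

$$\|x-y\|_\alpha\le\|f(x)-f(y)\|_p\le D\|x-y\|_\alpha,\qquad D=\Big(\frac{1+\delta}{1-\delta}\Big)^{1/p},\tag{2}$$

so every distortion $D>1$ is covered.

Throughout, $\theta=p/\alpha<1$. Unless another dependence is displayed, the constants $c,C$ and those implied by $\lesssim$ depend only on $\alpha$ and $p$. In upper bounds we may assume that $n$ is large in terms of $\alpha,p,\delta$, since points can be added to $X$.

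If $\xi$ has i.i.d. standard symmetric $\alpha$-stable ($S\alpha S$) entries, then $\langle\xi,x\rangle$ has the law of $\|x\|_\alpha\xi_1$. Moreover,

$$P(|\xi_1|>t)\lesssim t^{-\alpha},\qquad C_{\alpha,p}:=E|\xi_1|^p<\infty.\tag{3}$$

For $\alpha<1$ we use a second representation. The function $\rho(x,y)=\|x-y\|_\alpha^\alpha$ is a metric, and

$$d^\alpha=\alpha(1-\alpha)\int_0^\infty\min(1,d/z)\,z^{\alpha-1}dz.$$

A randomly shifted grid of mesh $z$ separates two numbers at distance $d$ with probability $\min(1,d/z)$. Color its intervals by independent fair coins, integrate over $z$, and sum over the coordinates. This gives finite weights $\mu(S)\ge0$ on the nonempty proper subsets $S\subset X$ such that

$$\rho(x,y)=\sum_S\mu(S)|1_S(x)-1_S(y)|.$$

In Section 3 we identify $x$ with the binary vector $(x_S)_S=(1_S(x))_S$ and write $\|z\|_\mu=\sum_S\mu(S)|z_S|$.

Take a Poisson process of pairs $(u,S)$, $u>0$, with intensity $u^{-2}du\,\mu(dS)$. We call its points *jumps* and give each an independent random sign $\varepsilon$. As in [16], put

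$$Z(x)=\sum\varepsilon\,u^{1/\alpha}x_S.\tag{4}$$

The series converges absolutely almost surely, because $\alpha<1$. The characteristic function of $Z(x)-Z(y)$ is

$$\exp\Big(-\rho(x,y)\int_0^\infty(1-\cos(tu^{1/\alpha}))u^{-2}du\Big)=e^{-c\rho(x,y)|t|^\alpha}.$$

Hence, for a constant $\kappa=\kappa(\alpha,p)>0$,

$$E|Z(x)-Z(y)|^p=\kappa\,\rho(x,y)^\theta=\kappa\|x-y\|_\alpha^p.\tag{5}$$

## 3. ARBITRARY MAPS FOR $0<\alpha<1$

Independent copies of $Z$ have the correct mean, but a large jump between two nearby points can dominate their $l_p$ distance. We will spread each jump over a thin layer of points.

**Theorem 1.** *Let $0<p<\alpha<1$ and $0<\delta<1$. For all $n\ge2$,*

$$D^{-p/(1-p)}(n-1)^\gamma\le M(n)\le C(\alpha,p,\delta)\,n^\gamma,\qquad\gamma=\frac{p(1-\alpha)}{\alpha(1-p)}=\frac{\theta-p}{1-p}.$$

The lower bound is short, and the upper bound takes three lemmas. At each scale we contract very short distances, except along a few chains that carry many of them. Lemma 1 limits the effect of this contraction. Lemma 2 builds a smoothing map on the contracted space. The smoothed jumps can then be very steep only along the exceptional chains. Lemma 3 shows that deleting a small fraction of the coordinates removes all excessive overlaps there, which is how logarithmic losses are avoided.

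Contraction of short distances is a standard device (see [17]). The partitions of unity are of the kind used for Lipschitz extension [18, 19].

Set

$$w=n^{-\gamma},\qquad T=200^{1/(\theta-p)},$$

and let $I$ be the largest integer with $T^I\le n^{\min(\gamma,1-\gamma)/2}$. Then $I$ has order $\log n$, and $9^Iw\to0$.

**Hubs.** Appendix A constructs at most $8n$ *hubs*. A hub has a center $v\in X$, a size $\tau>0$, and a ball $\{x\in X:\rho(x,v)\le5\tau\}$. Each pair $x\ne y$ is assigned a hub whose ball contains both points and whose size satisfies $2\tau\le\rho(x,y)<4\tau$.

A *scale* is a number $R=2^k$, $k\in\mathbb Z$. Put $R_i=8^{-i}R$. At scale $R$, the *level* of a hub is $t=8n\tau/R$. Its *stage* is

- $0$, if $t\le1$;
- $i$, if $T^{i-1}<t\le T^i$ and $1\le i<I$;
- $I$, if $t>T^{I-1}$.

For large $n$, every hub of stage less than $I$ satisfies

$$5\tau\le\min(wR,\,R_I/4).\tag{6}$$

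**Strings.** For $1\le i<I$, an *$i$-string* at scale $R$ is a set of hubs such that:

- their levels lie in $(8^{-i},T^i]$;
- their sizes sum to at least $R_i$;
- their centers can be ordered so that consecutive $\rho$-distances sum to at most $30R$.

For each $R$ and $i$, choose a maximal family of disjoint $i$-strings, and call the hubs in it *$i$-heavy*. A string contains at least $8n(8T)^{-i}$ hubs. A given hub has level in $(8^{-i},T^i]$ at no more than $1+i\log_2(8T)$ scales. Therefore

$$\text{at most }C^i\text{ strings are chosen for a given }i,\text{ over all scales together.}\tag{7}$$

Fix $R$. Cut each chosen $i$-string into $O(8^i)$ groups whose centers lie within $R_i/4$ of the first center of the group. Let $V_i$ be the set of these first centers. Then $|V_i|\le C^i$, and by (6) every point of an $i$-heavy ball is within $\rho$-distance $R_i/2$ of $V_i$. Put $V_0=\emptyset$ and $V_I=X$. Distance to the empty set is infinite.

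Call a hub *contracted* if it has stage $0$, or if it has stage $i\in\{1,\dots,I-1\}$ and is not $i$-heavy. A step from $x$ to $y$ is free if both points lie in the ball of one contracted hub, and otherwise costs $\rho(x,y)$. Let $\sigma(x,y)$ be the least cost of a chain from $x$ to $y$. It is a pseudometric with $\sigma\le\rho$.

**Lemma 1.** *Let $1\le i\le I$. If $\sigma(x,V_{i-1})>R_{i-1}$ and $\sigma(x,v)\le4R_i$, then $\rho(x,v)\le184R_i$.*

**Proof:** Among the cheapest chains from $x$ to $v$, take one with the fewest steps. No hub is used for two free steps, since the chain could then be shortened. Every point of the chain is within $\sigma$-distance $4R_i=R_{i-1}/2$ of $x$. Thus no such point lies in an $(i-1)$-heavy ball.

Define the length of a free step to be $10\tau$, where $\tau$ is the size of its hub. The length of any other step is its cost. Each step has length at most $R$.

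Consider an initial segment of total length at most $30R$. The centers of its hubs, taken in order, have consecutive distances summing to at most $30R$. These hubs fall into three classes.

- Those of level at most $8^{-(i-1)}$ have total size at most $R_{i-1}$, since there are at most $8n$ hubs.
- Those of level in $(8^{-(i-1)},T^{i-1}]$ have total size less than $R_{i-1}$. Otherwise they would form an $(i-1)$-string disjoint from the maximal family. This class is empty when $i=1$.
- The rest have some stage $l$ with $i\le l<I$ and are not $l$-heavy. By maximality, those of stage $l$ have total size less than $R_l$.

The total size is at most $(16+8/7)R_i<18R_i$. The segment therefore has length at most $184R_i\le23R$. One more step keeps its length below $30R$, so by induction the bound holds for the whole chain. The length of the chain is at least $\rho(x,v)$. ∎

**Lemma 2.** *For every scale $R$ there is a map $U_R$ from $X$ into the convex hull of the binary vectors representing $X$, with the following properties. Write $\rho=\rho(x,y)$.*

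*(a) $\|U_R(x)-x\|_\mu\le23R$.*

*(b) If $0<\rho\le R$, then $\|U_R(x)-U_R(y)\|_\mu\lesssim\rho\log^2(2R/\rho)$.*

*(c) If the hub of $x,y$ is contracted, then $U_R(x)=U_R(y)$.*

*(d) If $i=I$, or if each of $x,y$ lies in an $i$-heavy ball, then $\|U_R(x)-U_R(y)\|_\infty\lesssim9^i\rho/R$.*

**Proof:** Let $\psi(z)=\min(1,\max(0,z))$. For $1\le i\le I$, define

$$\chi_i(x)=\psi\big(2-\sigma(x,V_i)/R_i\big),\qquad\lambda_i=\chi_i\prod_{1\le l<i}(1-\chi_l).$$

Since $\chi_I=1$, the $\lambda_i$ sum to one. Each $\lambda_i$ is $2/R_i$-Lipschitz for $\sigma$.

For nonempty $V_i$, put $h=2+\log|V_i|$. Then $h\lesssim i$, also for $i=I$. When $\sigma(x,V_i)\le3R_i$, define on $V_i$

$$\varphi_x(v)=\big(4-\sigma(x,v)/R_i\big)_+,\qquad\pi_x^i(v)=\varphi_x(v)^h/\|\varphi_x\|_h^h.$$

Here $\|\varphi_x\|_h\ge1$ and $\|\varphi_x-\varphi_y\|_h\le e\,\sigma(x,y)/R_i$. For nonnegative unit vectors $a,b$ of $l_h$, Hölder's inequality gives $\sum_v|a_v^h-b_v^h|\le2h\|a-b\|_h$. Consequently $\|\pi^i_x-\pi^i_y\|_1\lesssim i\,\sigma(x,y)/R_i$.

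Put $a_x(i,v)=\lambda_i(x)\pi_x^i(v)$, taken to be zero when $\lambda_i(x)=0$. Then for all $x,y$,

$$\sum_v|a_x(i,v)-a_y(i,v)|\lesssim\min\big(1,\;i\,\sigma(x,y)/R_i\big).\tag{8}$$

Indeed, this is immediate if $\sigma(x,y)\ge R_i$ or if $\lambda_i$ vanishes at both points. Otherwise both points are within $3R_i$ of $V_i$, and the two Lipschitz bounds apply.

Define $U_R(x)=\sum_{i,v}a_x(i,v)\,v$. If $a_x(i,v)>0$, the hypotheses of Lemma 1 hold, so $\rho(x,v)\le184R_i$. This proves (a).

For (b), write

$$U_R(x)-U_R(y)=\sum_{i,v}\big(a_x(i,v)-a_y(i,v)\big)(v-x).$$

Every contributing term has $\|v-x\|_\mu\le184R_i+\rho$. By (8), the norm of the sum is at most $2\rho+C\sum_i\min(R_i,i\rho)\lesssim\rho\log^2(2R/\rho)$.

In (c), $\sigma(x,y)=0$, so (8) applies. In (d), $\chi_i(x)=\chi_i(y)=1$, so only the indices $l\le i$ contribute. Now (8) gives the bound $C\sum_{l\le i}l8^l\rho/R\lesssim9^i\rho/R$. ∎

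We now smooth the series (4). Let $0<\eta<1$ be a small parameter. The *scale of a jump* $(u,S)$ is the scale $R$ with $\eta u\le R<2\eta u$. Jumps of scale $R$ have intensity $(\eta/R)\mu(dS)$ and satisfy $u\le R/\eta$. Give each jump an independent threshold $\beta$, uniform on $[1/3,1/2]$, and set

$$g(x)=\psi\Big(\frac{U_R(x)_S-\beta}{w}\Big),\qquad F(x)=\sum\varepsilon\,u^{1/\alpha}g(x).$$

For a pair $x\ne y$, we compare $F(x)-F(y)$ with

$$Y(x,y)=\sum_{\text{jumps of scale }R\le\rho(x,y)}\varepsilon\,u^{1/\alpha}(x_S-y_S).$$

**Lemma 3.** *Let $A\ge1/\eta$ and $M=\lceil A/w\rceil$. Take $M$ independent copies $(F_l,Y_l)$ of this construction. If $n$ is large in terms of $\alpha,p,\eta$, then with probability at least $1/2$ there is a set $J$ of at most $CM/A$ indices such that, for all $x\ne y$,*

$$\sum_{l\notin J}\Big||F_l(x)-F_l(y)|^p-|Y_l(x,y)|^p\Big|\lesssim\eta^{1-\theta}M\rho(x,y)^\theta.\tag{9}$$

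**Proof:** Fix a pair and write $\rho=\rho(x,y)$. Each jump contributes a term $\zeta$ to $F(x)-F(y)-Y(x,y)$. Since $p<1$, it suffices to bound $\sum|\zeta|^p$ over the jumps in the retained copies.

We first record an intensity bound. For a fixed point $x$ and $0<z\le1/12$, in one copy,

$$E\,\#\{\text{jumps of scale }R:\ |U_R(x)_S-\beta|\le z\}\lesssim\eta z.\tag{10}$$

Indeed, the condition forces $|U_R(x)_S-x_S|\ge1/4$. By Lemma 2(a), such sets $S$ have total weight $O(R)$. For each of them, the condition on $\beta$ has probability $O(z)$.

Next, suppose that $R>\rho$ and that the hub of the pair has level $t$ and stage $i$. If the hub is contracted, then $\zeta=0$. Otherwise $i\ge1$, and Lemma 2(d) gives

$$|\zeta|^p\lesssim\Big(\frac R\eta\Big)^\theta\Big(\frac{9^i\rho}{Rw}\Big)^p\lesssim\eta^{-\theta}\rho^\theta\,w^{-1}\,9^i\,t^{p-\theta}.\tag{11}$$

Here we used $R/\rho\le4n/t$ and $n^{\theta-p}w^{-p}=w^{-1}$. The levels of a fixed hub form a geometric sequence, so for $1\le i\le I$,

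$$\sum_{R:\ \text{the hub has stage }i}t^{p-\theta}\lesssim200^{-i}.\tag{12}$$

We treat three groups of jumps.

*Scales $R\le\rho$.* If $g(x)\ne x_S$, then $|U_R(x)_S-x_S|\ge1/3$, and likewise for $y$. By Lemma 2(a), the expected number of jumps of scale $R$ with $\zeta\ne0$ is $O(\eta)$ per copy. Each has $|\zeta|^p\le2(R/\eta)^\theta$. Their expected total contribution is therefore $O(\eta^{1-\theta}\rho^\theta)$ per copy.

*Scales $R>\rho$ of stage $I$.* Put $\Delta_S=|U_R(x)_S-U_R(y)_S|$. If $\Delta_S\ge w$, the probability over $\beta$ that $g(x)\ne g(y)$ is at most $12\Delta_S$. By Lemma 2(b), these jumps contribute in expectation at most

$$C\sum_{R>\rho}\frac\eta R\,\rho\log^2(2R/\rho)\Big(\frac R\eta\Big)^\theta\lesssim\eta^{1-\theta}\rho^\theta$$

per copy. If $\Delta_S<w$ and $g(x)\ne g(y)$, then $|U_R(x)_S-\beta|\le2w$. By (10)–(12), these jumps also contribute $O(\eta^{1-\theta}\rho^\theta)$ per copy.

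In these first two groups, every term satisfies

$$|\zeta|^p\lesssim\eta^{-\theta}\rho^\theta\max\big(1,\,w^{-1}(9/200)^I\big)\lesssim\eta^{-\theta}\rho^\theta w^{-1}n^{-c}.$$

By the Poisson bound (15) of Appendix B, their sum over all $M$ copies is $O(\eta^{1-\theta}M\rho^\theta)$, except with probability $\exp(-c\eta An^c)$. A union bound makes this hold for all pairs with probability tending to one.

*Scales $R>\rho$ of stage $1\le i<I$.* Here only pairs with an $i$-heavy hub matter. Cut each chosen $i$-string into $O(1/w)$ groups whose centers lie within $wR$ of the first center of the group. Call the union of the balls in a group an *$i$-cell* of scale $R$. By (7), there are at most $C^i/w$ such cells over all scales.

By (6), each cell has $\rho$-diameter at most $4wR$. By Lemma 2(d), its image under $U_R$ has $l_\infty$ diameter $O(9^iw)$.

Say that a jump of scale $R$ *hits* a cell of that scale if its function $g$ is not constant on the cell. For a fixed point $x_0$ of an $i$-cell, a hit forces $|U_R(x_0)_S-\beta|\lesssim9^iw$. By (10), the number of hits from all $M$ copies is Poisson with mean at most

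$$\nu_i=C_1\eta A\,9^i,$$

where $C_1\ge1$ is a constant.

Call the cell *overloaded* if it has more than $3\nu_i$ hits. Let $J$ consist of all copies containing a jump that hits an overloaded cell. By (16) and $\eta A\ge1$,

$$E|J|\lesssim w^{-1}\sum_{i\ge1}C^ie^{-9^i}\lesssim w^{-1}.$$

Hence $|J|\le CM/A$ with probability at least $3/4$.

After these copies are deleted, every $i$-cell has at most $3\nu_i$ hits. A pair with an $i$-heavy hub lies in an $i$-cell, and every jump of that scale with $\zeta\ne0$ hits this cell. By (11) and (12), the third group contributes at most

$$C\eta^{-\theta}\rho^\theta w^{-1}\sum_i\nu_i\,9^i\,200^{-i}\lesssim\eta^{1-\theta}M\rho^\theta$$

for every pair. This proves (9). ∎

**Proof of Theorem 1.** For the lower bound, take $x_j=e_1+\dots+e_j$ for $0\le j<n$, and let $f$ satisfy (2). Since $\|z\|_1\le\|z\|_p\le M^{1/p-1}\|z\|_1$ on $\mathbb R^M$,

$$(n-1)^{1/\alpha}\le M^{1/p-1}\sum_{j=1}^{n-1}\|f(x_j)-f(x_{j-1})\|_1\le M^{1/p-1}(n-1)D.$$

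Rearranging gives the stated bound.

For the upper bound, fix a pair and write $Y=Y(x,y)$ and $\rho=\rho(x,y)$. By (5) and the subadditivity of $|\cdot|^p$,

$$\big|E|Y|^p-\kappa\rho^\theta\big|\le\sum_{R>\rho}\frac\eta R\,\rho\Big(\frac R\eta\Big)^\theta\lesssim\eta^{1-\theta}\rho^\theta.$$

All jumps in $Y$ have $u\le\rho/\eta$. Since $1/\alpha>1$,

$$E\exp\big(|Y|/\rho^{1/\alpha}\big)\le\exp\Big(\int_0^{1/\eta}\big(e^{v^{1/\alpha}}-1\big)v^{-2}dv\Big)<\infty.$$

Apply Bernstein's inequality for subexponential variables [20]. Except with probability $Cn^2e^{-c(\eta)M}$, every pair satisfies

$$\Big|\sum_l|Y_l|^p-ME|Y|^p\Big|\le\eta M\rho^\theta,\qquad\sum_l|Y_l|\le C(\eta)M\rho^{1/\alpha}.$$

For large $n$, some outcome satisfies these bounds and the conclusion of Lemma 3. By Hölder's inequality,

$$\sum_{l\in J}|Y_l|^p\le(CM/A)^{1-p}\big(C(\eta)M\big)^p\rho^\theta\le\eta M\rho^\theta,$$

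provided that $A$ is large in terms of $\eta$. Together with (9), this gives

$$\sum_{l\notin J}|F_l(x)-F_l(y)|^p=\big(\kappa+O(\eta^{1-\theta})\big)M\|x-y\|_\alpha^p$$

for all pairs. Choose $\eta$ small in terms of $\delta$, and then choose $A$. The map $f=(\kappa M)^{-1/p}(F_l)_{l\notin J}$ satisfies (1) and has at most $\lceil An^\gamma\rceil$ coordinates. ∎

## 4. LINEAR MAPS FOR $0<\alpha<2$

We return to the original coordinates of $X$ and ask that $f$ be given by a matrix $\Omega$, as in [3].

**Theorem 2.** *Let $0<p<\alpha<2$ and $0<\delta<1$. For all $n\ge2$,*

$$c(\alpha,p)\,D^{-2p/(2-\alpha)}\,n^{p/\alpha}\le M_{\rm lin}(n)\le C(\alpha,p,\delta)\,n^{p/\alpha}.$$

The lower bound adds one family of test vectors, given by Lemma 4, to the basis and Walsh vectors used in [13]. The upper bound truncates stable entries according to Lewis weights, and Lemma 5 describes one row of the resulting matrix. Lewis's change of density was combined with stable variables in [21] to embed whole subspaces.

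**Lemma 4.** *There is an absolute integer $C_0$ with the following property. For all $N\ge1$ and $s\ge1$, there is a list $\mathcal V$ of $C_0N$ vectors in $\{-1,0,1\}^N$, with average support size at most $2N/s$, such that*

$$\operatorname*{avg}_{v\in\mathcal V}|\langle a,v\rangle|^p\ge\frac18\Big(\frac{\|a\|_2}{2\sqrt s}\Big)^p\quad\text{whenever }\|a\|_2^2\ge s\|a\|_\infty^2.$$

**Proof:** Draw all entries independently, equal to each of $\pm1$ with probability $1/(2s)$ and to zero otherwise. For a nonzero $a$ as in the statement,

$$E\langle a,v\rangle^2=\frac{\|a\|_2^2}s,\qquad E\langle a,v\rangle^4\le\frac{3\|a\|_2^4}{s^2}+\frac{\|a\|_\infty^2\|a\|_2^2}s\le\frac{4\|a\|_2^4}{s^2}.$$

By the Paley–Zygmund inequality, $|\langle a,v\rangle|\ge\|a\|_2/(2\sqrt s)$ with probability at least $9/64$. This event is a disjoint union of two half-spaces.

Half-spaces of $\mathbb R^N$ have VC dimension $N+1$. By the Vapnik–Chervonenkis theorem [22], if $C_0$ is large enough, then with probability greater than $1/2$ every half-space has empirical frequency within $1/128$ of its probability. The event above then has frequency at least $1/8$ for every such $a$. The bound on the average support holds with probability at least $1/2$, by Markov's inequality. Some list therefore has both properties. ∎

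We use the following form of Lewis's theorem ([23] for $\alpha\ge1$, and [9] for $\alpha<1$). If $0<\alpha\le2$ and $H\subset\mathbb R^N$ is a subspace of dimension at most $n$, there are weights $\omega_j\ge0$ such that

$$\sum_j\omega_j\le n,\qquad|x_j|^\alpha\le\omega_j\|x\|_\alpha^\alpha\quad(x\in H).\tag{13}$$

**Lemma 5.** *Let $0<\eta<1$ and $L=(n/\eta)^{1/\alpha}$. For i.i.d. standard $S\alpha S$ variables $\xi_j$, put $\xi'_j=\xi_j1\{\omega_j|\xi_j|^\alpha\le L^\alpha\}$. If $x\in H$, $\|x\|_\alpha=1$ and $G=\langle\xi',x\rangle$, then*

$$P(|G|>t)\lesssim t^{-\alpha},\qquad\big|E|G|^p-C_{\alpha,p}\big|\lesssim\eta^{1-\theta},\qquad P(|G|>4L)\lesssim n^{-4}.$$

**Proof:** Reverse the signs of the removed entries to obtain $\tilde\xi$. It has the same law as $\xi$, and $\xi'=(\xi+\tilde\xi)/2$. The first bound now follows from (3).

By (3) and (13), $P(\xi'\ne\xi)\lesssim nL^{-\alpha}=\eta$. The tail probabilities of $|G|$ and $|\langle\xi,x\rangle|$ therefore differ by at most $C\min(\eta,t^{-\alpha})$. Integration against $pt^{p-1}dt$ gives the second bound.

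The summands $x_j\xi'_j$ are independent and symmetric, and they are bounded by $L$ because of (13). Their total variance is at most

$$\sum_jE\big[(x_j\xi_j)^21\{|x_j\xi_j|\le L\}\big]\lesssim L^{2-\alpha}\sum_j|x_j|^\alpha=L^{2-\alpha}.$$

Bennett's inequality (14) gives $P(|G|>4L)\lesssim L^{-4\alpha}\le n^{-4}$. ∎

**Proof of Theorem 2.** For the lower bound we may assume $n\ge C_0+3$. Let $N$ be the largest power of two with $(C_0+3)N\le n$. Let $X$ contain $0$, the basis vectors, the $N$ Walsh vectors in $\{-1,1\}^N$, and the list $\mathcal V$ of Lemma 4. The parameter $s$ is chosen below.

Suppose that $\Omega$, with rows $a_1,\dots,a_M$, satisfies (2). The basis vectors show that $\|a_l\|_\infty\le D$ for every $l$. Averaging over the Walsh vectors, and using orthogonality and $p\le2$, gives

$$N^\theta\le\sum_l\|a_l\|_2^p.$$

Call a row *long* if $\|a_l\|_2\ge D\sqrt s$. Lemma 4 applies to every long row. By (2) and the concavity of $z^\theta$,

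$$\sum_{\text{long}}\|a_l\|_2^p\le8(2\sqrt s)^p\operatorname*{avg}_{v\in\mathcal V}\|\Omega v\|_p^p\le8(2\sqrt s)^pD^p(2N/s)^\theta.$$

Since $\theta>p/2$, the choice $s=CD^{2\alpha/(2-\alpha)}$ makes this at most $N^\theta/2$. The other rows must supply the remaining half, so $M(D\sqrt s)^p\ge N^\theta/2$. This is the stated lower bound.

For the upper bound, let $H=\operatorname{span}X$ and $\delta'=\delta C_{\alpha,p}/2$. With the notation of Lemma 5, put

$$B=(4L)^p,\qquad W=\min(|G|^p,B).$$

The tail bound gives $0\le E|G|^p-EW\lesssim L^{p-\alpha}$. For small $\eta$ and large $n$, we thus have $|EW-C_{\alpha,p}|\le\delta'$. Fix $1<r<\min(2,1/\theta)$. Then $EW^2\le B^{2-r}E|G|^{pr}\lesssim B^{2-r}$.

Let $\Phi$ have $M=\lceil AB\rceil$ independent rows distributed as $\xi'$. By (14),

$$P\Big(\Big|\sum_{l=1}^M(W_l-EW)\Big|>\delta'M\Big)\le2\big(CB^{1-r}/\delta'\big)^{\delta'M/B}.$$

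Since $B\ge n^\theta$, a constant $A=A(\alpha,p,\delta)$ makes this at most $n^{-3}$ for large $n$.

Apply this to all normalized differences of points of $X$. By Lemma 5, the equality $W_l=|G_l|^p$ holds for all rows and all these differences, except with probability $O(Mn^{-2})=o(1)$. Hence $\Omega=(MC_{\alpha,p})^{-1/p}\Phi$ satisfies (1) with probability tending to one, and $M\le C(\alpha,p,\delta)n^\theta$. ∎

## 5. CONCLUSIONS

We have determined how far the $l_\alpha$-to-$l_p$ inequality of [3] extends to general sets of $n$ points, at fixed distortion, in two settings. For linear maps and $0<p<\alpha<2$, the optimal dimension has order $n^{p/\alpha}$. Lowering $p$ does reduce the number of measurements, as [3] anticipated, but for each fixed $p$ that number remains a power of $n$. For arbitrary maps and $0<p<\alpha<1$, the optimal order is $n^{p(1-\alpha)/(\alpha(1-p))}$. In particular, the partial sums of the basis vectors form a hardest set, up to a constant factor.

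We have not optimized the dependence on $\delta$, and nonlinear maps with $\alpha\ge1$ are not treated here.

## 6. APPENDIX A

We construct the hubs. Start with a single point at a sufficiently large index $j$. Going downward, let $\mathcal N_j$ be a maximal subset of $X$ that contains $\mathcal N_{j+1}$ and has pairwise $\rho$-distances at least $2^j$. Every point of $X$ is at distance less than $2^j$ from $\mathcal N_j$.

Create a hub of center $v$ and size $\tau=2^j$ whenever $v\in\mathcal N_j$ has another point of $\mathcal N_j$ within distance $6\tau$.

Given $x\ne y$, choose $j$ with $2\tau\le\rho(x,y)<4\tau$. Let $v,v'\in\mathcal N_j$ be nearest to $x,y$ respectively. Then $v\ne v'$ and $\rho(v,v')<6\tau$. So $v$ is the center of a hub of size $\tau$, and its ball contains $x$ and $y$.

To count the hubs, note that a center of size $2^j$ either lies in $\mathcal N_j\setminus\mathcal N_{j+4}$, or lies in $\mathcal N_{j+4}$ and has a neighbor in $\mathcal N_j\setminus\mathcal N_{j+4}$ within $6\cdot2^j$. Two centers of the second kind cannot share such a neighbor, since they are at least $16\cdot2^j$ apart. The number of hubs is therefore at most

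$$2\sum_j\big(|\mathcal N_j|-|\mathcal N_{j+4}|\big)\le8n.$$

## 7. APPENDIX B

Let $\Sigma$ be a sum of independent centered variables bounded in modulus by $b$, with total variance at most $v$. Bennett's inequality [20] implies

$$P(|\Sigma|\ge t)\le2\Big(\frac{ev}{bt}\Big)^{t/b}.\tag{14}$$

Now let $\Sigma$ be a sum over a Poisson process, with terms in $[0,b]$ and $E\Sigma\le\nu$. The exponential formula for Poisson sums and the inequality $e^z-1\le(e-1)z$ on $[0,1]$ give $Ee^{\Sigma/b}\le e^{(e-1)\nu/b}$. Thus

$$P(\Sigma>3\nu)\le e^{-\nu/b}.\tag{15}$$

Finally, if $K$ is Poisson with mean at most $\nu$, then

$$E\big[K1\{K>3\nu\}\big]\le e^{-3\nu}E[Ke^K]\le e\nu\,e^{-(4-e)\nu}\lesssim e^{-\nu}.\tag{16}$$

## 8. REFERENCES

[1] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz mappings into a Hilbert space," *Contemp. Math.*, vol. 26, 1984.

[2] P. Indyk, "Stable distributions, pseudorandom generators, embeddings, and data stream computation," *J. ACM*, vol. 53, 2006.

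[3] D. Otero and G. R. Arce, "Generalized restricted isometry property for alpha-stable random projections," *Proc. ICASSP*, 2011.

[4] R. Chartrand and V. Staneva, "Restricted isometry properties and nonconvex compressive sensing," *Inverse Problems*, vol. 24, 2008.

[5] S. R. Krishnan, "Restricted quasiconvexity isometry property for symmetric $\alpha$-stable random matrices," arXiv:2507.02649.

[6] O. Friedland and O. Guédon, "Sparsity and non-Euclidean embeddings," arXiv:1107.0992.

[7] W. B. Johnson and G. Schechtman, "Embedding $l_p^m$ into $l_1^n$," *Acta Math.*, vol. 149, 1982.

[8] G. Schechtman, "Dimension reduction in $L_p$, $0<p<2$," arXiv:1110.2148.

[9] G. Schechtman and A. Zvavitch, "Embedding subspaces of $L_p$ into $l_p^N$, $0<p<1$," *Math. Nachr.*, vol. 227, 2001.

[10] F. Dai and E. Kosov, "Weighted empirical approximation of $L_p$ norms for $p\in(1,2)$," arXiv:2612.02223.

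[11] Y. Bartal and L.-A. Gottlieb, "Dimension reduction techniques for $\ell_p$ ($1\le p\le2$), with applications," arXiv:1408.1789.

[12] M. Charikar and A. Sahai, "Dimension reduction in the $\ell_1$ norm," *Proc. FOCS*, 2002.

[13] J. R. Lee, M. Mendel and A. Naor, "Metric structures in $L_1$: dimension, snowflakes, and average distortion," *European J. Combin.*, vol. 26, 2005.

[14] B. Brinkman and M. Charikar, "On the impossibility of dimension reduction in $\ell_1$," *J. ACM*, vol. 52, 2005.

[15] OpenAI, "Subpolynomial dimension reduction in $L_p$," preprint, github.com/openai/math, 2026.

[16] R. LePage, M. Woodroofe and J. Zinn, "Convergence to a stable distribution via order statistics," *Ann. Probab.*, vol. 9, 1981.

[17] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," *Proc. FOCS*, 1996.

[18] W. B. Johnson, J. Lindenstrauss and G. Schechtman, "Extensions of Lipschitz maps into Banach spaces," *Israel J. Math.*, vol. 54, 1986.

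[19] J. R. Lee and A. Naor, "Extending Lipschitz functions via random metric partitions," *Invent. Math.*, vol. 160, 2005.

[20] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[21] G. Schechtman, "Fine embeddings of finite-dimensional subspaces of $L_p$, $1\le p<2$, into $l_1^m$," *Proc. Amer. Math. Soc.*, vol. 94, 1985.

[22] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory Probab. Appl.*, vol. 16, 1971.

[23] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Math.*, vol. 63, 1978.
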